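\documentclass[conference,a4paper]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\ens}{\mathrm{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\good}{\mathcal{G}}

\begin{document}
\sloppy

\title{Matching Asymptotic Bounds on the Minimum Cutsize of Balanced Partitions for Random Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nozaki derived the average cutsize distribution for bipartitions of the hypergraph of a random $(\gamma,\delta)$-regular low-density parity-check (LDPC) code, and proposed a zero of its growth rate as the typical minimum cutsize. This paper shows that the true minimum is linearly larger for all $\gamma\ge2$ and $\delta\ge3$. It then determines, to leading order, how much an optimal exactly balanced $K$-way partition gains over a random one, in two limits taken after the block length. For fixed $K$, $\gamma\to\infty$ and $\delta\ge\gamma$, the average predicts the gain correctly if $\delta\ge K^{\gamma-o(\gamma)}$, and a different formula holds below this range. For fixed $\gamma$, $K\to\infty$ and $\delta=K^{\beta+o(1)}$ with $0<\beta<\gamma-1$, the optimum leaves $1/(\gamma-1-\beta)$ uncut nets per vertex. Finally, for fixed $\gamma\ge3$ and large $\delta$, the largest $K$ that satisfies Nozaki's necessary condition for parallel encoding has order $\delta^{1/(\gamma-2)}$.
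\end{abstract}

\section{Introduction}
An encoder for a low-density parity-check (LDPC) code with an $m\times n$ parity check matrix solves a linear system in $m$ parity symbols. If this system splits into $K$ diagonal blocks, then $K$ processors can share the work. Regard the rows as the vertices and the columns as the nets of a hypergraph. Nozaki \cite{nozaki} showed that such a splitting requires a balanced $K$-way partition of cutsize at most $n-m$. For $K=2$ and the $(\gamma,\delta)$-regular ensemble, he computed the average number of partitions of each cutsize, and took the point where its growth rate turns positive as the typical minimum cutsize.

An average shows only that smaller cutsizes do not occur. Our aim is to find the cutsizes that do occur. We obtain the following results.
\begin{enumerate}
\item For fixed $\gamma\ge2$, $\delta\ge3$ and $K\ge2$, the bound given by the average is never attained (Proposition \ref{prop:avg}).
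\item For fixed $K$ and $\gamma\to\infty$, we give matching bounds on the gain of an optimal exactly balanced partition over a random one, for all $\delta\ge\gamma$. If $\delta\ge K^{\gamma-o(\gamma)}$, the average gives the right leading term (Theorem \ref{the:dense}). Below this range the leading term is strictly smaller, and we determine it (Theorem \ref{the:sparse}).
\item For fixed $\gamma\ge2$ and $K\to\infty$, we give matching bounds when $\delta=K^{\beta+o(1)}$ with $0<\beta<\gamma-1$ (Theorem \ref{the:many}).
\item For fixed $K$ and $\gamma\to\infty$, we find the sharp threshold in $\delta$ for Nozaki's condition. For fixed $\gamma\ge3$ and $\delta\to\infty$, we find the largest $K$ satisfying it up to an explicit constant factor (Theorem \ref{the:par} and Corollary \ref{cor:par}).
\end{enumerate}

The closest matching bounds that we know are those of Dembo, Montanari and Sen \cite{dms} for graphs, and Sen's reduction \cite{sen} of hypergraph problems to Gaussian ones. They fix $\gamma$ and $K$ and let $\delta\to\infty$, in which case even a random partition satisfies Nozaki's condition. R\"aty and Tomon \cite{rt} proved a gain of at least $c(\gamma)\sqrt\delta\,m$ for bisections of all sparse regular hypergraphs.

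Several of our tools come from earlier work. Proposition \ref{prop:avg} uses local improvement, as was done for graphs in \cite{lampis,lm}. Combining a weak second moment bound with concentration is due to Frieze \cite{frieze}, and Theorem \ref{the:dense} is analogous to the MAX $k$-SAT result of \cite{anp}. Lemma \ref{lem:plant} adapts the method of spread measures \cite{fknp,mnsz} to the regular ensemble.

Section \ref{sec:pre} fixes the notation. Section \ref{sec:dist} compares the average and the typical cutsize distribution. Section \ref{sec:min} treats the minimum cutsize for smaller $\delta$, and Section \ref{sec:par} treats the parallel degree. Section \ref{sec:conc} states what remains open.

\section{Preliminaries \label{sec:pre}}
This section describes the ensemble and the concentration inequalities that we use.

\subsection{Random Hypergraph and Partitions}
Let $\gamma\ge2$, $\delta\ge3$ and $r:=\gamma/\delta$. A hypergraph in $\ens(n,\gamma,\delta)$ has $n$ nets with $\gamma$ sockets each and $m=rn$ vertices with $\delta$ sockets each. A uniformly random perfect matching $\pi$ with $\xi:=\gamma n$ edges joins the two sets of sockets.

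Let $K\ge2$ and $[K]:=\{1,\dots,K\}$. Let $\alpha$ be a probability vector on $[K]$ with positive entries, and put
\[
 a:=\max_i\alpha_i,\qquad p:=\textstyle\sum_i\alpha_i^\gamma .
\]
Fix integers $m_i$ with sum $m$ and $|m_i-\alpha_im|<1$. A \emph{partition} splits the vertices into parts $\mathcal U_1,\dots,\mathcal U_K$ of these sizes. The \emph{balanced case} is $\alpha_i=1/K$ for all $i$; this is exact balance in the terminology of \cite{nozaki}.

A net is \emph{uncut} if all its vertices lie in one part. Let $u$ be the largest number of uncut nets in a partition. Thus the minimum cutsize is $n-u$, while a random partition leaves about $pn$ nets uncut.

Logarithms are natural, and $H$, $D$, $I$ denote entropy, divergence and mutual information. For numbers, $D(\theta\|p)$ is the binary divergence. With high probability (w.h.p.) refers to $n\to\infty$ with $\gamma,\delta,K$ fixed. We write $Y\rightsquigarrow y$ as $\gamma\to\infty$ if, for every $\eta>0$ and all large $\gamma$, we have $|Y-y|<\eta$ w.h.p. The same notation is used for $K\to\infty$. A subscript on $o(1)$ names the parameter that grows.

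\subsection{Concentration}
Consider a function of independent uniform permutations of $M$ objects in total, which changes by at most $b$ under a transposition. By Azuma's inequality, it deviates from its mean by $x$ with probability at most $2e^{-x^2/(2b^2M)}$. We also need a bound that depends only on the size of a witness.

\begin{lemma}\label{lem:tal}
Let $\mathcal F$ be a set of partial matchings with at most $M$ edges each. Suppose that $\pi$ contains a member of $\mathcal F$ with probability at least $e^{-\tau}$. Then, with probability at least $1-e^{-\tau}$, it contains all but at most $\sqrt{32\tau M}$ edges of some member.
\end{lemma}
\begin{IEEEproof}
Talagrand's inequality \cite[Theorem 5.1]{tal} gives $\Prob(A)\Prob(B)\le e^{-t^2/16}$ whenever each $\pi\in A$ has a Euclidean unit vector $w\ge0$ with $\sum_{i:\pi(i)\ne\pi'(i)}w_i\ge t$ for all $\pi'\in B$. Let $A$ be the event in the hypothesis and $B$ the failure of the conclusion. Equal weights on a member contained in $\pi$ give $t=\sqrt{32\tau}$.
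\end{IEEEproof}

\section{Cutsize Distribution \label{sec:dist}}
In this section, we first extend the growth rate of \cite{nozaki} to $K$ parts. We then give a range in which it describes almost every hypergraph.

\subsection{Ensemble Average}
A partition assigns to each net a word in $[K]^\gamma$, which lists the parts reached by its sockets. The empirical law $P$ of these words is the \emph{type} of the partition. The fraction of uncut nets is the mass $\theta(P)$ of the constant words. In terms of multinomial coefficients, the average number of partitions of a feasible type $P$ is
\begin{equation}\label{eq:avg}
 \binom{m}{(m_i)}\binom{n}{nP}\Big/\binom{\xi}{(\delta m_i)}=e^{nG(P)+O(\log n)},
\end{equation}
where $G(P):=H(P)-(\gamma-r)H(\alpha)$.

\begin{definition}[First moment bound]
Let $\mathcal P$ be the set of laws on $[K]^\gamma$ whose $\gamma$ marginals have average $\alpha$. Define
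\[
 \theta^*:=\max\{\theta(P)\mid P\in\mathcal P,\ G(P)\ge0\}.
\]
\end{definition}

For $K=2$, the number $1-\theta^*$ is the relative typical minimum cutsize of \cite{nozaki}. On $\mathcal P$ we have $G(P)=rH(\alpha)-D(P\|\alpha^{\otimes\gamma})$. Hence $p<\theta^*<1$, because $0<r<\gamma-1$. By data processing,
\begin{equation}\label{eq:star}
 D(\theta^*\|p)\le rH(\alpha).
\end{equation}
In the balanced case, the law that is uniform on the constant words and uniform on the other words lies in $\mathcal P$. So equality holds in \eqref{eq:star}, and the growth rate for $\theta n$ uncut nets is
\[
 g(\theta)=r\log K-D(\theta\|K^{1-\gamma}).
\]

\begin{proposition}\label{prop:avg}
For all $\gamma\ge2$, $\delta\ge3$, $K\ge2$ and $\alpha$, there is $c>0$ such that $u\le(\theta^*-c)n$ w.h.p.
\end{proposition}
\begin{IEEEproof}
Take $Q\in\mathcal P$ with full support and $\theta(Q)>\theta^*$. Let $P\in\mathcal P$ satisfy $G(P)\ge0$ and $\theta(P)=\theta^*$. Then $G(P)=0$ and $P$ has full support. Otherwise $(1-t)P+tQ$ would contradict the definition of $\theta^*$ for small $t$, since the entropy has infinite slope at a zero entry.

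By compactness, there is $b>0$ with the following property. For every $\eta>0$, if $c$ is small and $n$ is large, then every type with $\theta(P)\ge\theta^*-c$ and $G(P)\ge-c$ has $G(P)\le\eta$ and all entries at least $b$. Types with $G(P)<-c$ are absent w.h.p.\ by \eqref{eq:avg}.

Fix a partition, and condition on the words of all nets, with a type whose entries are at least $b$. Then $\pi$ is uniform within each part. The expected number of vertices in $\mathcal U_1$ whose nets all have the word $(1,2,\dots,2)$ is linear in $n$. The same holds for $\mathcal U_2$ and $(2,1,\dots,1)$. By Azuma's inequality, both kinds of vertex exist except with probability $e^{-c_1n}$, where $c_1>0$ does not depend on $\eta$. Exchanging two such vertices lowers the cutsize by $2\delta$. With $\eta=c_1/2$, the expected number of \emph{optimal} partitions with $\theta(P)\ge\theta^*-c$ therefore tends to zero.
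\end{IEEEproof}

\subsection{Typical Cutsize Distribution for Large $\delta$}
The assumption on $\alpha$ in the next theorem holds in the balanced case, and for every $\alpha$ when $K=2$.

\begin{theorem}\label{the:dense}
Fix $K$ and $\alpha$, where at most one entry of $\alpha$ is smaller than $a$. Let $\gamma\to\infty$ with $\liminf\gamma^{-1}\log\delta\ge\log(1/a)$. Then
\[
 \frac{u/n-p}{\theta^*-p}\rightsquigarrow1 .
\]
In the balanced case, let $0<\eta<1$, let $\gamma$ be large, and let $p\le\theta\le p+(1-\eta)(\theta^*-p)$. Then there is $\epsilon_n\to0$ such that w.h.p.\ the number of partitions with $(\theta\pm\epsilon_n)n$ uncut nets is $e^{ng(\theta)+o(n)}$.
\end{theorem}
\begin{IEEEproof}
\emph{Step 1: choice of a type.}
By \eqref{eq:star} and the inequality $D(\theta\|p)\ge(\theta-p)^2/(2\theta)$ for $\theta\ge p$,
\begin{equation}\label{eq:quad}
 (\theta^*-p)^2\le2\theta^*rH(\alpha).
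\end{equation}
Hence $\theta^*\le2p+8rH(\alpha)\le pe^{o(\gamma)}$, where $a^\gamma\le p\le Ka^\gamma$. For $t_1:=(\theta^*-p)/(p(1-p))$ this gives
\begin{equation}\label{eq:t1}
 \gamma\theta^*\to0,\qquad t_1^2\le r\,a^{-\gamma}e^{o(\gamma)}.
\end{equation}
For a word $x$, let $\chi(x):=\Ind[x\text{ is constant}]$ and
\[
 \ell(x):=\textstyle\sum_{j=1}^\gamma(\alpha_{x_j}^{\gamma-1}-p),\qquad f:=\chi-p-\ell .
\]
Under $\alpha^{\otimes\gamma}$, the function $f$ is orthogonal to all functions of one coordinate. Moreover, $|\ell|=O(\gamma p)$, $\E\ell^2=O(\gamma p^2)$ and $\E f^2=p(1-p)-\E\ell^2$.

For $0\le t\le(1-\eta)t_1$, put $w:=1+tf$ and $P:=w\alpha^{\otimes\gamma}$. For large $\gamma$ we have $w>0$ by \eqref{eq:t1}. Thus $P\in\mathcal P$ and $\theta(P)=p+t\E f^2$.

At $t=(1-\eta)t_1$, the density $w$ is the mixture, with weights $1-\eta$ and $\eta$, of the densities
\[
 1+t_1(\chi-p)\quad\text{and}\quad1-\tfrac{1-\eta}{\eta}t_1\ell .
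\]
The first has divergence $D(\theta^*\|p)$. The second has divergence at most $\eta^{-2}t_1^2\E\ell^2=O(\gamma\theta^*)r$, by \eqref{eq:quad}. By convexity, for large $\gamma$ and all allowed $t$,
\begin{equation}\label{eq:D0}
 D_0:=D(P\|\alpha^{\otimes\gamma})\le(1-\eta/2)rH(\alpha).
\end{equation}

\emph{Step 2: an inequality for pairs.}
Let $\Gamma$ be a coupling of $P$ with itself, and let $\rho$ be the average of its $\gamma$ marginals on $[K]^2$. We claim that, for large $\gamma$,
\begin{equation}\label{eq:pair}
 \Phi:=\gamma I(\rho)-I(\Gamma)\le rI(\rho).
\end{equation}
We have $\Phi=\E_\Gamma\log(w(X)w(Y))-D(\Gamma\|\rho^{\otimes\gamma})$. So, for every positive function $\tilde w$, the variational formula for divergence gives
\[
 \Phi\le\E_P\log(w/\tilde w)+\log\E_{\rho^{\otimes\gamma}}[w(X)\tilde w(Y)].
\]
Fix $\kappa>0$ so small that $a-\kappa$ exceeds $a^2$ and every entry of $\alpha$ other than $a$. Put $A:=\{j\mid\max_i\rho_{ij}>a-\kappa\}$, and let $W$ be the set of constant words with letter in $A$. Take $\tilde w=1$ on $W$ and $\tilde w=w$ elsewhere. Then $\log z\le z-1$ yields
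\begin{align}
 \Phi\le{}&\textstyle\sum_{x\in W}a^\gamma\,(w\log w-w+1)(x)\notag\\
 &+t^2\,\E_{\rho^{\otimes\gamma}}\bigl[f(X)f(Y)\Ind[Y\notin W]\bigr].\label{eq:split}
\end{align}

Suppose that $A$ is empty. With $b_{ij}:=\alpha_i\alpha_j$, the expectation in \eqref{eq:split} equals
\[
 \textstyle\sum_{i,j}\bigl[\rho_{ij}^\gamma-b_{ij}^\gamma-\gamma b_{ij}^{\gamma-1}(\rho_{ij}-b_{ij})\bigr].
\]
By Taylor's theorem and Pinsker's inequality, this is at most $\gamma^2(a-\kappa)^{\gamma-2}I(\rho)$. Now \eqref{eq:t1} gives \eqref{eq:pair}.

Suppose that $A$ is not empty, and let $k$ entries of $\alpha$ equal $a$. The function $w\log w-w+1$ is nonnegative, has mean $D_0$, and takes one value on the $k$ corresponding constant words. So the sum in \eqref{eq:split} is at most $|A|D_0/k$. Since $|f|\le\chi+O(\gamma p)$, the expectation is at most $K^2(a-\kappa)^\gamma+O(\gamma^2p^2)$. By \eqref{eq:t1} and \eqref{eq:D0},
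\[
 \Phi/r\le(1-\eta/2)|A|H(\alpha)/k+o_\gamma(1).
\]
If each column in $A$ had an entry equal to $a$, the two coordinates of $\rho$ would share $|A|$ disjoint events of probability $a$. Then $I(\rho)\ge\varphi(|A|)$, where
\[
 \varphi(x):=-xa\log a-(1-xa)\log(1-xa).
\]
This function is concave, with $\varphi(0)=0$. The assumption on $\alpha$ gives $\varphi(k)=H(\alpha)$. By compactness, a small enough $\kappa$, depending only on $\alpha$ and $\eta$, ensures $I(\rho)\ge(1-\eta/4)|A|H(\alpha)/k$. This proves \eqref{eq:pair}.

\emph{Step 3: second moment.}
Choose feasible types $P_n\to P$ by rounding $nP$ and changing $O(1)$ letters. Let $Z$ count the partitions of type $P_n$. Apply the count \eqref{eq:avg} to pairs of partitions, with alphabet $[K]^2$. By continuity and \eqref{eq:pair},
\[
 \frac{\E Z^2}{(\E Z)^2}\le\exp\Bigl(n\max_\Gamma\{\Phi-rI(\rho)\}+o(n)\Bigr)=e^{o(n)}.
\]
The Paley--Zygmund inequality gives $\Prob(Z\ge\E Z/2)\ge e^{-o(n)}$. By Lemma \ref{lem:tal}, w.h.p.\ $\pi$ differs in $o(n)$ edges from a matching with $Z\ge\E Z/2$. It then has at least $e^{nG(P)-o(n)}$ partitions with $\theta(P)n+o(n)$ uncut nets.

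Taking $t=(1-\eta)t_1$ and using Proposition \ref{prop:avg} proves the first statement. In the balanced case $\ell=0$, so $\theta(P)$ covers the stated interval and $G(P)=g(\theta(P))$. Markov's inequality supplies the upper bound on the count.
\end{IEEEproof}

\section{Typical Minimum Cutsize \label{sec:min}}
For smaller $\delta$, many vertices may lie in no uncut net. Permuting them among the parts inflates the average \eqref{eq:avg}. In this section, we therefore count the sets of uncut nets themselves.

\subsection{Planting a Set of Uncut Nets}
A \emph{block} is a set of $\gamma$ vertex sockets, and a \emph{family} is a set of disjoint blocks. A block is \emph{realized} if $\pi$ joins all its sockets to one net. For a family $C$, let $\rk(C)$ be the number of vertices that it touches minus the number of its connected components. A component with $j$ blocks whose incidence graph is a tree contributes $(\gamma-1)j$. Put $q:=(\gamma-1)!/\xi^{\gamma-1}$.

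\begin{lemma}\label{lem:plant}
Let $F$ be a random family of $N\le n/4$ blocks, and let $\good$ be an event for $F$ of probability at least $1/2$. Suppose that $\tau\ge0$ and that every outcome $F_1$ in $\good$ satisfies
\begin{equation}\label{eq:spread}
 \textstyle\sum_{C\subseteq F_1}q^{-|C|}\,\Prob(C\subseteq F,\ \good)\le e^\tau .
\end{equation}
Put $\tau':=\tau+1+4\gamma N^2/n$. With probability at least $1-e^{-\tau'}$, all but at most $\sqrt{32\gamma N\tau'}$ blocks of some outcome of $F$ are realized.
\end{lemma}
\begin{IEEEproof}
A family of $k$ blocks is realized with probability $Q_k=\prod_{i=0}^{k-1}\binom{\xi-\gamma i-1}{\gamma-1}^{-1}$. For $i<2N$, the $i$-th factor lies between $q$ and $qe^{4\gamma N/n}$. Hence $Q_{2N-j}/Q_N^2\le q^{-j}e^{4\gamma N^2/n}$. Define
\[
 Z:=Q_N^{-1}\textstyle\sum_{F_1}\Prob(F=F_1\mid\good)\,\Ind[F_1\text{ is realized}].
\]
Then $\E Z=1$. Since $q^{-|F_1\cap F|}\le\sum_{C\subseteq F_1\cap F}q^{-|C|}$, we have $\E Z^2\le e^{\tau'}$. So $\Prob(Z>0)\ge e^{-\tau'}$. Apply Lemma \ref{lem:tal} with $M=\gamma N$; each missing edge spoils at most one block.
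\end{IEEEproof}

\begin{lemma}\label{lem:small}
Split $\gamma N$ sockets, at most $B$ at each vertex, uniformly into $N$ blocks. Let $z>1$ and $t_0\le1/(2B)$ satisfy $e2^\gamma(2B)^zt_0^{z-1}\le1/2$. Then w.h.p., for all $j\le t_0N$, any $j$ blocks touch at least $(\gamma-z)j$ vertices.
\end{lemma}
\begin{IEEEproof}
Number the blocks at random, and reveal the sockets of $j$ given blocks one at a time. Each falls on a vertex already touched with probability at most $2Bj/N$. A failure needs at least $zj$ such steps. The union bound is $\sum_{1\le j\le t_0N}[e2^\gamma(2B)^z(j/N)^{z-1}]^j$, which tends to zero.
\end{IEEEproof}

\subsection{Large $\gamma$ and Smaller $\delta$}
Let $X$ be a random vector of $K$ nonnegative integers. We write $d_i=\E X_i$, $d_A=\sum_{i\in A}d_i$, $d=d_{[K]}$, $|X|=\sum_iX_i$ and $c_i=\Prob(X_i>0)$. Let $\psi(X)$ be the divergence of its law from that of independent Poisson variables with the same means. Let $X_A$ be the restriction of $X$ to $A\subseteq[K]$. The variable $X_i$ will model the number of uncut nets of part $i$ at a random vertex.

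\begin{definition}[Admissible vector]
The vector $X$ is \emph{$L$-admissible} if it never has two nonzero coordinates, $c_i\le\alpha_i$ for all $i$, and $\psi(X_A)\le Ld_A<\infty$ for all $A\subseteq[K]$. Let $\Delta(L)$ be the supremum of $d$ over such vectors.
\end{definition}

This is a finite-dimensional problem. For given $c_i$ and $d_i$, every $\psi(X_A)$ is minimized when each $X_i$, conditioned on being positive, is a zero-truncated Poisson variable. Its parameter $\lambda_i\ge0$ satisfies $c_i=d_i(1-e^{-\lambda_i})/\lambda_i$. With $c_A=\sum_{i\in A}c_i$, and with boundary values defined by continuity, the minimum is
\begin{align}
 \psi(X_A)={}&(1-c_A)\log(1-c_A)+d_A\notag\\
 &+\textstyle\sum_{i\in A}\bigl[(d_i-c_i)\log(\lambda_i/d_i)-\lambda_ic_i\bigr].\label{eq:psi}
\end{align}

For $t\in[0,1]^K$, let $t\circ X$ be obtained by keeping each unit of $X_i$ independently with probability $t_i$. Part (i) below is a vector form of Yu's thinning inequality \cite{yu}.

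\begin{lemma}\label{lem:adm}
Let $0\le L<\log(1/a)$.
\begin{itemize}
\item[(i)] If $X$ is $L$-admissible, then $\psi(t\circ X)\le L\sum_it_id_i$.
\item[(ii)] The supremum $\Delta(L)$ is attained, and $\Delta(L)<H(\alpha)/(\log(1/a)-L)$.
\item[(iii)] If $L,\eta>0$, then for some $L'<L$ there is a bounded $L'$-admissible vector with $d\ge\Delta(L)-\eta$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
(i) Place $X_i$ uniform points in the $i$-th of $K$ unit intervals, and compare with Poisson processes of rates $d_i$. On a set $S$ of length $t_i$ in the $i$-th interval, the divergence is $\psi(t\circ X)$. It is supermodular in $S$, because the Poisson processes are independent on disjoint sets and conditional mutual information is nonnegative. Thus
\[
 \psi((t+s)\circ X)+\psi((t-s)\circ X)\ge2\psi(t\circ X)
\]
for vectors $s\ge0$. Being bounded, $\psi(t\circ X)$ is convex in every nonnegative direction. The claim holds at the corners of the cube, and hence everywhere.

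(ii) Couple $X$ with a variable $Y$ of law $\alpha$ such that $X_i>0$ implies $Y=i$. Let $\psi_i\ge0$ be the value of $\psi$ for $X$ conditioned on $Y=i$. The chain rule gives
\[
 \psi(X)=\textstyle\sum_i\bigl[\alpha_i\psi_i+d_i\log(1/\alpha_i)\bigr]-H(\alpha)+H(Y|X).
\]
If all $\psi_i$ vanish, then $X=0$ is possible for every value of $Y$, so $H(Y|X)>0$. Hence $Ld\ge\psi(X)>d\log(1/a)-H(\alpha)$.

It remains to prove attainment. If $X'$ is a Poisson variable of mean $d$, then for all $s,R>0$,
\[
 s\,\E\bigl[|X|\,\Ind[|X|>R]\bigr]\le\psi(X)+\log\E e^{sX'\Ind[X'>R]}.
\]
So vectors with bounded $d$ and $\psi$ are uniformly integrable. Any sequence of them has a subsequence whose laws and means converge, and $\psi$ is lower semicontinuous along it.

(iii) Take an optimal $X$ of the form \eqref{eq:psi}. Thinning by a scalar $t$ multiplies all $d_i$ and $\lambda_i$ by $t$, so \eqref{eq:psi} is $O(t^2)$ as $t\to0$. By convexity, $\psi(t\circ X_A)<Ltd_A$ whenever $0<t<1$ and $d_A>0$. Take $t$ near $1$, and replace all values above a large constant by $0$. The strict inequalities survive this truncation.
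\end{IEEEproof}

\begin{theorem}\label{the:sparse}
Fix any $K$ and $\alpha$. Let $\gamma\to\infty$ with $\delta\ge\gamma$ and $\gamma^{-1}\log\delta\to L<\log(1/a)$. Then
\[
 \delta u/n\rightsquigarrow\Delta(L).
\]
\end{theorem}
\begin{IEEEproof}
\emph{Upper bound.}
For disjoint sets of nets $S_1,\dots,S_K$, let $X_i$ be the number of edges between $S_i$ and a uniformly chosen vertex. We call $X$ their \emph{profile}. Its means are $d_i=\delta|S_i|/n$.

For fixed sets, the profile has a given law $\nu$ with probability at most $e^{-mD(\nu\|\mu)+O(\log n)}$. Here $\mu$ is the multinomial law with $\delta$ trials and probabilities $d_i/\delta$. The mass $\mu(x)$ is at most $e^{d|x|/\delta}$ times the Poisson mass, so $D(\nu\|\mu)\ge\psi(X)-d^2/\delta$. At most $(eK\delta/d)^{dm/\gamma}$ choices of the sets have a given $d$. Hence w.h.p.\ every choice satisfies
\[
 \psi(X)\le\frac d\gamma\log\frac{eK\delta}{d}+\frac{d^2}\delta+\frac1\gamma .
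\]
Emptying the sets outside $A$ gives the same bound for $X_A$ and $d_A$.

Suppose that $\delta u/n\le\Delta(L)+\eta$ fails to hold w.h.p.\ for infinitely many $\gamma$. For each such $\gamma$, take a large hypergraph that violates it and satisfies the displayed bounds. Let $S_i$ consist of uncut nets of part $i$ in an optimal partition, with $d-\Delta(L)\in[\eta/2,\eta]$. By the compactness shown in Lemma \ref{lem:adm}(ii), a subsequence of the profiles converges to an $L$-admissible vector with $d>\Delta(L)$. This is a contradiction.

\emph{Lower bound for $L=0$.}
An admissible vector is then Poisson with at most one nonzero mean, so $\Delta(0)=-\log(1-a)$. For $d<\Delta(0)$, the first $\lfloor dn/\delta\rfloor$ nets touch $(1-(1-d/\delta)^\delta+o_n(1))m$ vertices w.h.p. For large $\gamma$ these vertices fit in the largest part.

\emph{Lower bound for $L>0$.}
Take $X$ and $L'$ from Lemma \ref{lem:adm}(iii), with $|X|\le B$, and discard the coordinates with $d_i=0$. Constants below do not depend on $\gamma$.

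Fix a list of $m$ vectors whose empirical law is that of $X$ up to $o_n(1)$. Round it so that coordinate $i$ is nonzero at most $m_i$ times and has sum $\gamma N_i$, with $N_i$ an integer. Assign the list to the vertices in a uniformly random order. At a vertex with vector $x$, give color $i$ to $x_i$ uniformly chosen sockets. Split the sockets of each color uniformly into blocks. This yields a colored family $F$ with $N=(d+o_n(1))m/\gamma$ blocks. Colored subfamilies have profiles as above.

Choose a small $\zeta>0$, and then a small $t_0>0$. Let $\good$ be the event that every subfamily $C\subseteq F$ satisfies the following.
\begin{itemize}
\item[(a)] If $|C|\le t_0N$, then $C$ touches at least $(1-\zeta)\gamma|C|$ vertices.
\item[(b)] Its profile has $\psi\le L'\gamma|C|/m+(L-L')t_0d/4$.
\end{itemize}
For large $\gamma$, (a) holds w.h.p.\ by Lemma \ref{lem:small}, applied to each color with $z=\zeta\gamma$. Here $t_0$ can be chosen independently of $\gamma$.

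For (b), number the blocks at random, and fix an index set containing a fraction $t_i$ of color $i$. The expected law of its profile is that of $t\circ X$ up to $o_n(1)$. By Azuma's inequality, any fixed deviation has probability $e^{-\Omega(m)}$. There are only $2^N=e^{O(m/\gamma)}$ index sets, and $\psi$ is uniformly continuous on laws with $|X|\le B$. So (b) holds w.h.p.\ by Lemma \ref{lem:adm}(i).

We now bound \eqref{eq:spread}. Let $C\subseteq F_1$ have $j\le t_0N$ blocks, and fix one of its at most $K^j$ colorings. Reveal the vertices of $C$ in turn. If a vertex has one socket in $C$, this socket gets the required color $i$ with probability at most $\gamma N_i/(\delta(m-\gamma j))$. If it has $k\ge2$ sockets in $C$, the probability is at most $(B/\delta)^k$. By (a), at most $2\zeta\gamma j$ sockets are of the second kind. Given the colors, each successive block of color $i$ is formed with probability at most $(\gamma-1)!/(\gamma N_i-\gamma j)^{\gamma-1}$. Multiplying these bounds gives
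\[
 q^{-j}\Prob(C\subseteq F)\le\bigl(KBe^{O(\zeta+t_0)\gamma}/\delta\bigr)^j\le e^{-L\gamma j/2},
\]
provided that $\zeta,t_0$ are small and $\gamma$ is large.

Next let $j>t_0N$. Only colorings of $C$ that satisfy (b), and use at most one color at each vertex, contribute to $\Prob(C\subseteq F,\good)$. Fix one, with $j_i$ blocks of color $i$ and profile law $\nu$. The number of colored families with this profile law is
\[
 M=\binom m{m\nu}\prod_x\binom\delta{|x|}^{m\nu(x)}\prod_i\frac{(\gamma j_i)!}{\gamma!^{j_i}j_i!}.
\]
By symmetry, they are equally likely to lie in $F$. So each does so with probability at most $2^N/M$. Stirling's formula and (b) give
\[
 \log(q^jM)=j\log\delta-m\psi(\nu)+O(m/\gamma)\ge cm
\]
for a constant $c>0$. The terms with $j>t_0N$ thus sum to at most $(4K)^Ne^{-cm}\le1$.

Hence \eqref{eq:spread} holds with $\tau=Ne^{-L\gamma/2}+1$. Since $N/n=O(1/\delta)$ is exponentially small in $\gamma$, Lemma \ref{lem:plant} realizes $(1-o_\gamma(1))N$ blocks w.h.p. The colors touch disjoint vertex sets of sizes at most $m_i$. These sets extend to a partition in which all the realized blocks are uncut.
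\end{IEEEproof}

Passing to subsequences, Theorems \ref{the:dense} and \ref{the:sparse} cover every $\delta\ge\gamma$ in the balanced case. In the range of Theorem \ref{the:sparse}, equality in \eqref{eq:star} gives $\delta\theta^*\to\log K/(\log K-L)$. By Lemma \ref{lem:adm}(ii), the average overestimates $u$ by a constant factor throughout this range.

\subsection{A Closed Form for Bipartitions}
For $K=2$, the optimum can put all uncut nets on one side, even when the parts have equal size.

\begin{proposition}\label{prop:two}
Let $K=2$, $\alpha_1=a$ and $0\le L<\log(1/a)$. Then $\Delta(L)$ is attained with $X_2=0$. It is the largest $d=a\lambda/(1-e^{-\lambda})$, $\lambda>0$, such that
\begin{equation}\label{eq:two}
 (1-a)\log(1-a)+d+(d-a)\log\tfrac\lambda d-a\lambda=Ld.
\end{equation}
\end{proposition}
\begin{IEEEproof}
Let $X$ be admissible, and put $b:=\max(c_1,1/2)\le a$. We first recouple $X_1$ and $X_2$ so that $\Prob(X\ne0)\le b$, without increasing
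\[
 \psi(X)=\psi(X_1)+\psi(X_2)+I(X_1;X_2).
\]
Nothing is needed if $c_1+c_2\le b$. Otherwise, let the union of the events $X_i>0$ have probability $b$, and draw the positive values independently. The mutual information is that of the two events. With $\phi(x)=x\log x$, we must therefore check
\begin{align*}
 &\phi(c_1+c_2-b)+\phi(b-c_1)+\phi(b-c_2)+\phi(1-b)\\
 &\qquad\le\phi(c_1)+\phi(c_2)+\phi(1-c_1-c_2).
\end{align*}
If $b=c_1$, this holds because $\phi(x)-\phi(x-c_2)$ increases in $x$ and $1-c_1\le c_1$. If $b=1/2$, the right side minus the left side equals
\[
 \int_0^{b-c_1}\!\!\int_0^{b-c_2}\Bigl(\frac1{s+t}-\frac1{s+t+c_1+c_2-b}\Bigr)ds\,dt\ge0.
\]
By data processing, $(X_1+X_2,0)$ is now admissible, with the same $d$.

We have $\Delta(L)\ge-\log(1-a)$. For such means, a Poisson variable is positive with probability at least $a$. Mixing with it raises $c_1$ to $a$ and does not increase $\psi$. So the least value of $\psi$ is \eqref{eq:psi} with $c_1=a$, which is the left side of \eqref{eq:two}. Continuity completes the proof.
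\end{IEEEproof}

Table \ref{tab:two} compares the two limits for bisections. At any fixed design rate in $(0,1)$, the minimum cutsize is $n-(\log2+o_\gamma(1))n/\delta$ w.h.p., whereas the average predicts $n-(1+o_\gamma(1))n/\delta$.

\begin{table}
\centering
\caption{Limits as $\gamma\to\infty$ for balanced bipartitions \label{tab:two}}
\begin{tabular}{|c||r|r|r|}\hline
$L/\log 2$ & 0 & 0.25 & 0.5\\ \hline
$\delta\theta^*$ (ensemble average) & 1.00 & 1.33 & 2.00\\ \hline
$\delta u/n$ (true value) & 0.69 & 1.24 & 1.97\\ \hline
\end{tabular}
\end{table}

\subsection{Fixed $\gamma$ and Many Parts}
Lemma \ref{lem:plant} also applies to small $\gamma$. We use the standard fact that, in bounded-degree graphs built from uniform matchings between sets of linear size, the expected number of cycles of bounded length is $O(1)$.

\begin{theorem}\label{the:many}
Fix $\gamma\ge2$ and consider the balanced case. Let $K\to\infty$ with $\log\delta/\log K\to\beta\in(0,\gamma-1)$. Then
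\[
 u/m\rightsquigarrow1/(\gamma-1-\beta).
\]
\end{theorem}
\begin{IEEEproof}
Put $x_0:=1/(\gamma-1-\beta)$. For $x>x_0$ and large $K$,
\[
 D(xr\|p)\ge xr\log(xr/(ep))>r\log K .
\]
Thus $\theta^*<xr$, and Proposition \ref{prop:avg} gives the upper bound.

For the lower bound, take $1/(\gamma-1)<x<x'<x_0$, where $x=l/k$ with integers $l$ and $k\ge\gamma$. Define a template hypergraph on $\mathbb Z_k$ with the nets
\[
 \{\lfloor i/x\rfloor,\dots,\lfloor i/x\rfloor+\gamma-1\},\qquad0\le i<l.
\]
Let net $i$ send to vertex $y$ a weight equal to the length of $[i/x,(i+1)/x)\cap[y,y+1)$. Each net sends a total of $1/x$ to its own vertices, and each vertex receives $1$.

Let $s=\lfloor m/(Kk)\rfloor$. Split $Kks$ vertices uniformly into $K$ groups, each with $k$ cells of size $s$ indexed by $\mathbb Z_k$. For each group and each template net, choose a uniform $\gamma$-partite perfect matching of the corresponding cells. Let each vertex use distinct uniformly chosen sockets. This gives a family $F$ with $N=xm-o(m)$ blocks.

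The weights lift to $F$, so any $j$ blocks touch at least $j/x$ vertices. A component with $j$ blocks therefore has $\rk\ge j/x-1$. It has $\rk\ge j/x'$ if it is a tree or if $j$ exceeds a constant. Let $\good$ be the event that $F$ has at most $\sqrt m$ cycles short enough to lie in the remaining components. On $\good$, every $C\subseteq F$ satisfies $\rk(C)\ge|C|/x'-o(m)$.

Fix a family $C$ of $j$ blocks. For $C\subseteq F$, each component must lie in one group. This has probability at most $e^{o(m)}K^{-\rk(C)}$, by comparison with independent choices of groups. There are at most $(l\gamma!)^j$ ways to assign the blocks and their sockets to the template. Given the cells, $j'$ prescribed tuples lie in one matching with probability at most $(e/s)^{(\gamma-1)j'}$. The right sockets are used with probability at most $(\delta-l)^{-\gamma j}$. Hence, for a constant $c$ independent of $K$,
\[
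 q^{-j}\Prob(C\subseteq F)\le e^{o(m)}K^{-\rk(C)}(cK^{\gamma-1}/\delta)^j .
\]
For $C$ inside an outcome in $\good$, this is at most $e^{o(m)}K^{-\epsilon j}$ with a constant $\epsilon>0$, because $1/x'>\gamma-1-\beta$. So \eqref{eq:spread} holds with $\tau=NK^{-\epsilon}+o(m)$. Since $N/n=O(1/\delta)$, Lemma \ref{lem:plant} gives $u\ge(1-o_K(1))xm$ w.h.p.
\end{IEEEproof}

\section{Maximum Parallel Degree \label{sec:par}}
This section considers the balanced case. The necessary condition of \cite[Proposition 1]{nozaki} for $K$-parallel encoding then reads $u\ge m$. Let $\lambda_K\in(0,1)$ solve $\lambda e^{1-\lambda}=1/K$, so that $\lambda_K>1/(eK)$ and $\lambda_2\approx0.232$. Put $x_\gamma:=\gamma!\,(e/\gamma)^{\gamma-1}$.

\begin{theorem}\label{the:par}
Let $\eta>0$.
\begin{itemize}
\item[(i)] If $\delta\le\lambda_K\gamma K^{\gamma-1}$, then $u\le(1-c)m$ w.h.p., for some $c=c(\gamma,\delta,K)>0$.
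\item[(ii)] For fixed $K$ and large $\gamma$, if $\delta\ge(1+\eta)\lambda_K\gamma K^{\gamma-1}$, then $u>m$ w.h.p.
\item[(iii)] For fixed $\gamma\ge3$ and large $K$, if $\delta\ge(1+\eta)x_\gamma K^{\gamma-2}$, then $u>m$ w.h.p.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
(i) Put $\lambda:=p/r\le\lambda_K$. If $r<1$, then
\[
 D(r\|p)\ge r(\lambda-1-\log\lambda)\ge r\log K,
\]
so $\theta^*\le r$. The latter is trivial if $r\ge1$. Apply Proposition \ref{prop:avg}.

(ii) Now $\lambda:=p/r\ge(1+\eta)\lambda_K$. Take a constant $y>1$ close to $1$. If $\lambda\ge y$, then $\theta^*\ge yr$. Otherwise,
\[
 D(yr\|p)/r=y\log(y/\lambda)-y+\lambda+o_\gamma(1)<\log K,
\]
and again $\theta^*\ge yr$. Theorem \ref{the:dense} gives $u\ge(1-o_\gamma(1))\theta^*n>m$.

(iii) \emph{Construction.}
Put $\omega=(\log K)^{-2}$, $s=\lfloor m/K\rfloor$, $h=\lfloor\omega s\rfloor$ and $s'=s+h$. Split $Ks$ vertices uniformly into $K$ groups of size $s$, and call $h$ random vertices of each group \emph{heavy}. Mark $2\gamma$ random sockets at each heavy vertex, and $\gamma$ at each other vertex of the group. Split the marked sockets of each group uniformly into $s'$ blocks. This gives a family $F$ with $N=(1+\omega)m-o(m)$ blocks.

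\emph{The good event.}
Write $\bar\jmath:=\min(j,s'-j)$. Let $\good$ be the event that every set $C$ of $j$ blocks in one group satisfies
\begin{align}
 \rk(C)&\ge3j/2-o(s)\qquad\text{if }j\le t_0s',\label{eq:r1}\\
 \rk(C)&\ge j+c\bar\jmath-h-o(s).\label{eq:r2}
\end{align}
We show that $\good$ holds w.h.p.\ for some $t_0,c\in(0,1)$ depending only on $\gamma$.

By Lemma \ref{lem:small} with $z=1.1$, a component with $3\le j\le t_0s'$ blocks has $\rk\ge1.9j-1\ge3j/2$. All but $o(s)$ of the smaller components are trees. This gives \eqref{eq:r1}.

For \eqref{eq:r2}, split each heavy vertex into two vertices of degree $\gamma$. This raises $\rk$ by at most $h$, and yields a random $\gamma$-regular bipartite graph with $s'$ nodes on each side. In it, w.h.p.\ any $j$ blocks touch at least $j+2c\bar\jmath$ vertices. For $j\le t_0s'$ this is Lemma \ref{lem:small}. For $t_0s'\le j\le s'/2$, some $j$ blocks lie within some $v$ vertices with probability at most
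\[
 \binom{s'}j\binom{s'}v\binom{\gamma v}{\gamma j}\Big/\binom{\gamma s'}{\gamma j}.
\]
Since $\gamma\ge3$, this is exponentially small at $v=j$, and by continuity also for $v\le(1+2c)j$. For $j>s'/2$, apply the same expansion on the other side to the untouched vertices, and decrease $c$.

It follows that a component with $j$ blocks has $\rk\ge j+c\bar\jmath-1$. The term $-1$ can be dropped if the component is a tree or if $1/c\le j\le s'/2$. Only $o(s)$ components remain. Since $\bar\jmath$ is subadditive in $j$, we obtain \eqref{eq:r2}.

\emph{Probability of a subfamily.}
The groups and heavy vertices can be generated independently at each vertex, with heavy probability $\omega$, and then conditioned on an event of probability $e^{-o(m)}$. In the independent model, each component of a family $C$ lies in one group with joint probability $K^{-\rk(C)}$. Moreover, $\gamma$ given sockets of a vertex are marked with probability
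\[
 \mu=(1+o_K(1))\gamma!/\delta^\gamma,\qquad\mu\ge(\gamma/(e\delta))^\gamma .
\]
Any $k\le2\gamma$ given sockets of a vertex are marked with probability at most $(2\gamma/\delta)^k\le b\mu^{k/\gamma}$, where $b:=(2e)^{2\gamma}$.

Given the marks, prescribed blocks in a group are formed with successive probabilities $\binom{\gamma s'-\gamma i-1}{\gamma-1}^{-1}$. These increase with $i$. So the product of the first $j$ is at most $\bar q^{\,j}$, where
\[
 \bar q:=\Bigl(\frac{\gamma!^{s'}s'!}{(\gamma s')!}\Bigr)^{1/s'}\le(1+o_n(1))\,q\Bigl(\frac{e\delta K}\gamma\Bigr)^{\gamma-1}.
\]
The assumption on $\delta$ gives $\mu\bar q/q\le\kappa K$ for large $K$, with $\kappa:=1/(1+\eta/2)$. Let $y(C)$ count the vertices whose number of sockets in $C$ is neither $0$ nor $\gamma$. We conclude that
\begin{equation}\label{eq:term}
 q^{-|C|}\Prob(C\subseteq F)\le e^{o(m)}\kappa^{|C|}K^{|C|-\rk(C)}b^{y(C)}.
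\end{equation}

\emph{Summation.}
Apart from $e^{o(m)}$, the sum of the right side of \eqref{eq:term} over $C\subseteq F_1$ factors over the groups of $F_1$. For $j$ blocks in one group, $y\le\gamma j$ and $y\le\gamma\bar\jmath+h$. By \eqref{eq:r1}, the terms with $j\le t_0s'$ contribute at most $(1+b^\gamma K^{-1/2})^{s'}$ to its factor. By \eqref{eq:r2}, the other terms contribute at most
\[
 2\kappa^{t_0s'}(bK)^h(1+b^\gamma K^{-c})^{s'},
\]
again up to $e^{o(m)}$. This is at most $1$ for large $K$, since $\omega\log K\to0$. Thus \eqref{eq:spread} holds with $\tau=O(K^{-1/2})m$. Also $N^2/n=O(m/K)$. Lemma \ref{lem:plant} now gives $u\ge(1+\omega-O(K^{-1/4}))m>m$ w.h.p.
\end{IEEEproof}

Following \cite{nozaki}, let the maximum parallel degree $K_{\max}$ be the largest $K\le m$ for which $u\ge m$.

\begin{corollary}\label{cor:par}
Fix $\gamma\ge3$ and $\eta>0$. For large $\delta$, w.h.p.
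\[
 (1-\eta)(\delta/x_\gamma)^{1/(\gamma-2)}\le K_{\max}\le(e\delta/\gamma)^{1/(\gamma-2)} .
\]
\end{corollary}
\begin{IEEEproof}
Theorem \ref{the:par}(iii) gives the lower bound. Theorem \ref{the:par}(i) excludes each fixed $K\ge K_0:=\lceil(e\delta/\gamma)^{1/(\gamma-2)}\rceil$. To treat all large $K$ at once, list the vertices of a $K$-way partition part by part, and cut the list into $K_0$ balanced intervals. This cuts at most $2\delta K_0m/K$ further nets. So Theorem \ref{the:par}(i) for $K_0$ excludes every $K>2\delta K_0/c$.
\end{IEEEproof}

For example, $0.2\,\delta\le K_{\max}\le0.91\,\delta$ w.h.p.\ when $\gamma=3$ and $\delta$ is large, whereas random partitions reach only $K\approx\sqrt{\delta/3}$. The ratio of the two constants in Corollary \ref{cor:par} is $(\gamma!\,e^\gamma/\gamma^\gamma)^{1/(\gamma-2)}$, which tends to $1$ as $\gamma$ grows.

\section{Conclusion \label{sec:conc}}
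We have shown that the average cutsize distribution always underestimates the minimum cutsize. For exactly balanced partitions, we have found the true gain over a random partition to leading order, both for large $\gamma$ with fixed $K$ and for large $K$ in the range of Theorem \ref{the:many}. We have also found the order of $K_{\max}$ for each fixed $\gamma\ge3$.

Two questions are not settled here. One is the exact minimum cutsize when $\gamma$, $\delta$ and $K$ are all fixed. The other is whether the diagonal blocks can be chosen non-singular, which an encoder needs in addition to the cutsize condition.

\end{document}
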